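# A Kraft Inequality for Scoring Rules with Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule pays an expert according to the distribution she reports and the state of the world that occurs. Azar and Micali showed that, with $N$ states, a deterministic, nonnegative and strictly proper rule must read a constant fraction of the reported probabilities. We ask how far a different encoding of the report can lower this cost. We let the rule query the expectation of *any* function of the state. As in their model, the queries may depend on the realized state but not on earlier answers.

We prove that if such a rule makes $k(\omega)$ queries in state $\omega$, then $\sum_\omega e^{-k(\omega)}\le 1$. No regularity of the rule is assumed. Thus every linear encoding requires $\ln N$ queries in the worst case. A known tree rule makes $\lceil\log_2 N\rceil$ queries, and we show that this is exactly optimal for queries to the cumulative distribution function.

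We also determine how much randomness a nonnegative, strictly proper stochastic rule needs. With two linear queries the answer is $\log_2\log_2 N\pm O(1)$ coin tosses. With one, it is exactly $\lceil\log_2(N-1)\rceil$.

## 1 Introduction

**A motivating example** A decision maker buys a forecast of which of two parties will win each of 50 provinces. There are $2^{50}$ states of the world. He wants to reward honesty, never to charge the expert, and to compute her payment without tossing coins. If he can only look up probabilities of individual states, a theorem of Azar and Micali [1] says that he needs about $2^{48}$ lookups or more.

A forecast can often answer other questions, such as the probability that one party wins the first ten provinces. With questions of this kind, 50 lookups suffice. Could better questions bring the number down to a handful? We show that they cannot. Even if he may ask for the expectation of any function at all, he needs 35 lookups.

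### 1.1 Querying a Distribution

Let $\Omega$ be a set of $N\ge2$ states, and let $\mathcal X$ be the reported distribution. We consider three increasingly powerful kinds of access to $\mathcal X$.

**Point Queries** The rule names a state $\alpha$ and learns $\mathcal X(\alpha)$. This is the model of [1].

**Event Queries** The rule names a set $E\subseteq\Omega$ and learns $\mathcal X(E)$. This covers marginals. When $\Omega=\{1,\dots,N\}$, it also covers the values $\mathcal X(\{1,\dots,j\})$ of the cumulative distribution function (CDF).

**Linear Queries** The rule names a function $f:\Omega\to\mathbb R$ and learns its exact expectation $f\cdot\mathcal X$. This covers moments, Fourier coefficients and every other linear encoding of $\mathcal X$, however long or redundant.

Throughout the paper queries are *non-adaptive*. They are determined by the realized state and, for a stochastic rule, by its coins.

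### 1.2 Properties of Scoring Rules

A scoring rule pays a real number $S(\mathcal X,\omega)$ when the report is $\mathcal X$ and the state is $\omega$. We require the same two properties as [1].

**Truthfulness** The rule is *strictly proper*: for all distributions $\mathcal D\neq\mathcal X$,
$$\sum_\omega \mathcal D(\omega)S(\mathcal D,\omega)>\sum_\omega \mathcal D(\omega)S(\mathcal X,\omega).$$
We call the difference between the two sides the *loss* from reporting $\mathcal X$ under $\mathcal D$.

**Individual Rationality** Every payment is nonnegative. Asking for positive payments would change nothing, since we can add a constant.

### 1.3 Our Results

Our first theorem is a Kraft inequality. If a deterministic, truthful and individually rational rule makes $k(\omega)$ linear queries in state $\omega$, then
$$\sum_{\omega\in\Omega}e^{-k(\omega)}\le1 .$$
Query counts therefore behave like codeword lengths. Their maximum is at least $\ln N$, and their average under any distribution is at least its entropy in nats.

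Our second theorem shows that the bound $\ln N$ is tight up to rounding and a factor $1/\ln2<1.45$. It also shows that, for CDF queries, the optimal worst-case number is exactly $\lceil\log_2N\rceil$. The rule attaining this number is known. Our contribution is the lower bound.

Our third theorem concerns truthful, individually rational stochastic rules. The two-query rule of [1] samples a uniform state, which takes about $\log_2N$ coin tosses. With two linear queries, $\log_2\log_2N\pm O(1)$ tosses are necessary and sufficient. With one linear query, the number jumps to $\lceil\log_2(N-1)\rceil$.

## 2 Prior Work

### 2.1 Locality

McCarthy [13] and Savage [15] showed that, for $N\geq 3$, a truthful rule reading only $\mathcal X(\omega)$ is logarithmic, and so is not individually rational. Azar and Micali [1] derive their bound of $N/4$ by finding three states that do not query one another. For point queries their bound is far stronger than ours. Their argument does not extend to linear queries, because a single such query can involve every state.

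Dawid, Lauritzen and Parry [3] study continuously differentiable rules that make point queries to full-support distributions. They translate locality into the vanishing of mixed derivatives of a homogeneous entropy function, and then decompose that function additively. Our Lemma 3 builds on this idea. We apply it to a finite difference of the function and pass to the boundary of the simplex.

### 2.2 Cumulative and Sequential Scoring Rules

The rules of Matheson and Winkler [12] give a stochastic rule with one CDF query. Azar and Micali observe that randomization alone yields a similar saving, without any change of encoding. This leaves open what the encoding alone can do.

Sequential rules show that it can do a lot. They reveal the state in stages and score each conditional forecast. The token-level quadratic score of Shao, Meng, Liu and Zhou [16] is an example, and our tree rule is its binary version. We know of no earlier lower bound, growing with $N$, for CDF, event or linear queries.

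Binary trees also give logarithmic-time market makers for interval securities [4], with a matching lower bound in [9]. That lower bound concerns the time needed to run one particular market, whereas ours ranges over all scoring rules. Elicitation complexity [5] counts the parameters in a report. We count the parameters that must be read once the state is known.

## 3 A Lower Bound for Every Linear Encoding

We identify functions and distributions on $\Omega$ with vectors in $\mathbb R^\Omega$. We write $e_a$ for the point mass at $a$, $\mathbf 1$ for the all-ones vector, and $|x|$ for the $\ell_1$ norm. A vector is *positive* if all its coordinates are.

**Definition 1.** *A deterministic rule $S$ makes $k(\omega)$ linear queries in state $\omega$ if there are vectors $f_{\omega,1},\dots,f_{\omega,k(\omega)}$ and an arbitrary function $g_\omega$ such that, for all distributions $\mathcal X$,*
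$$S(\mathcal X,\omega)=g_\omega\big(f_{\omega,1}\cdot\mathcal X,\dots,f_{\omega,k(\omega)}\cdot\mathcal X\big).$$
*The* query space *of $\omega$ is $V_\omega=\operatorname{span}(\mathbf 1,f_{\omega,1},\dots,f_{\omega,k(\omega)})$.*

Let $\operatorname{Ent}(\pi)=-\sum_\omega\pi(\omega)\ln\pi(\omega)$.

**Theorem 1.** *Let $S$ be a deterministic, truthful and individually rational rule that makes $k(\omega)$ linear queries in state $\omega$. Then, for every distribution $\pi$ on $\Omega$,*
$$\sum_\omega\pi(\omega)k(\omega)\ge\operatorname{Ent}(\pi).$$
*Consequently $\sum_\omega e^{-k(\omega)}\le1$ and $\max_\omega k(\omega)\ge\ln N$.*

The proof has two steps. We first show that any $t$ states must share $t-1$ independent queries among themselves. We then apply this to random sets of states of every size and add up the results.

### 3.1 Facts from Convexity

Fix $S$ as in Theorem 1. For nonzero $x\ge0$, let $s(x)$ be the vector with coordinates $s_\omega(x)=S(x/|x|,\omega)$. Following [13, 8], define
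$$H(y)=\sup_{\mathcal X}\;y\cdot s(\mathcal X)\qquad(y\in\mathbb R^\Omega).$$
The next lemma collects standard facts.

**Lemma 1.**

1. *There is a finite $B$ with $0\le S\le B$. The function $H$ is convex and positively homogeneous, and $|H(y)-H(y')|\le B|y-y'|$.*
2. *For nonzero $x\ge0$, we have $H(x)=x\cdot s(x)$, and $s(x)$ is a subgradient of $H$ at $x$.*
3. *For all $x,y$, the quantity $H(\lambda x+y)-\lambda H(x)$ has a finite limit as $\lambda\to\infty$.*
4. *$H$ is strictly convex on the set of distributions.*

*Proof.* Let $\mathcal U$ be the uniform distribution. Nonnegativity and truthfulness give
$$S(\mathcal X,\omega)\le\sum_\alpha S(\mathcal X,\alpha)\le\sum_\alpha S(\mathcal U,\alpha)=:B.$$
So $H$ is a supremum of linear functions with coefficients in $[0,B]$, which proves part 1. By truthfulness, the supremum defining $H(x)$ is attained at $x/|x|$, which proves part 2.

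The quantity in part 3 equals $\lambda\big(H(x+y/\lambda)-H(x)\big)$. It is monotone in $\lambda$ by convexity, and its absolute value is at most $B|y|$.

Finally, let $x\neq y$ be distributions with midpoint $m$. Then $H(x)+H(y)-2H(m)$ is the sum of the losses from reporting $m$ under $x$ and under $y$. It is therefore positive. ∎

**Lemma 2.** *Let $y,y'$ be positive vectors with $y-y'\perp V_a$. Then for all $r\ge0$,*
$$H(y+re_a)-H(y'+re_a)=H(y)-H(y').$$

*Proof.* The convex function $q\mapsto H(y+qe_a)$ has subgradient $s_a(y+qe_a)$ at each $q\geq 0$. Hence
$$H(y+re_a)-H(y)=\int_0^r s_a(y+qe_a)\,dq,$$
and likewise for $y'$. Since $\mathbf 1\in V_a$, the vectors $y+qe_a$ and $y'+qe_a$ have the same total mass. After normalization they give the same answer to every query of $a$. The two integrands are therefore equal. ∎

### 3.2 States Must Share Queries

**Lemma 3.** *Let $T\subseteq\Omega$ have at least two elements, and let $z\ne0$ be a vector supported in $T$. Then there are distinct $a,b\in T$ and $f\in V_a\cap V_b$ with $f\cdot z\neq0$.*

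*Proof.* Suppose that $z\perp V_a\cap V_b$ for all distinct $a,b\in T$. In particular, $\mathbf 1\cdot z=0$. Since $(V_a\cap V_b)^\perp=V_a^\perp+V_b^\perp$, for each such pair we can write
$$z=u_{ab}+v_{ab},\qquad u_{ab}\perp V_a,\quad v_{ab}\perp V_b .$$
Let $w$ be a multiple of $\mathbf 1$ so large that $w$, $w+z$ and all the vectors $w+v_{ab}$ are positive. For $x\ge0$ supported in $T$, put
$$\Psi(x)=H(x+w+z)-H(x+w).$$

We first show that $\Psi$ is a sum of functions of single coordinates. For distinct $a,b\in T$,
$$\Psi(x)=\big[H(x+w+z)-H(x+w+v_{ab})\big]+\big[H(x+w+v_{ab})-H(x+w)\big].$$
By Lemma 2, the first bracket does not depend on $x_a$, and the second does not depend on $x_b$. So the increment $\Psi(x+re_a)-\Psi(x)$ does not depend on $x_b$. This holds for every $b\in T\setminus\{a\}$. Raising the coordinates from zero one at a time gives
$$\Psi(x)=\Psi(0)+\sum_{a\in T}\big(\Psi(x_ae_a)-\Psi(0)\big).\tag{1}$$

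By Lemma 1(3), the limit $\Psi_\infty(x)=\lim_{\lambda\to\infty}\Psi(\lambda x)$ exists and is finite. Let $x$ have support exactly $T$. Applying (1) to $\lambda x$ and letting $\lambda\to\infty$, we get
$$\Psi_\infty(x)=\Psi(0)+\sum_{a\in T}\big(\Psi_\infty(e_a)-\Psi(0)\big)=:c .$$
The number $c$ does not depend on $x$.

We now show that $c$ is the slope of $H$ in direction $z$. Fix $\delta>0$ and take $\lambda\ge1/\delta$. By convexity along the line through $\lambda x+w$ in direction $z$,
$$\frac{H(\lambda x+w)-H(\lambda x+w-\lambda\delta z)}{\lambda\delta}\le\Psi(\lambda x)\le\frac{H(\lambda x+w+\lambda\delta z)-H(\lambda x+w)}{\lambda\delta}.$$
Since $H$ is homogeneous and continuous, letting $\lambda\to\infty$ yields
$$\frac{H(x)-H(x-\delta z)}{\delta}\le c\le\frac{H(x+\delta z)-H(x)}{\delta}.\tag{2}$$

Take $x$ to be a distribution with support $T$. For all small $\delta>0$, the vector $x+\delta z$ is also such a distribution. The right inequality of (2) at $x$ and the left inequality at $x+\delta z$ together give $H(x+\delta z)=H(x)+c\delta$. So $H$ is affine on a segment of distributions, contradicting Lemma 1(4). ∎

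Individual rationality is what makes the limits $\Psi_\infty(e_a)$ finite. This is the step that fails for the logarithmic rule.

### 3.3 Counting Shared Dimensions

The next lemma is pure linear algebra. Its proof quantifies the decrease of average rank that is familiar from Han's inequality [6]. The idea of summing constraints over all set sizes also appears in lower bounds for superconcentrators [14].

**Lemma 4.** *Let $(U_\omega)_{\omega\in\Omega}$ be subspaces of a finite-dimensional vector space. Suppose that every $T\subseteq\Omega$ with $|T|\ge2$ satisfies*
$$\dim\sum_{a,b\in T,\ a\ne b}(U_a\cap U_b)\ \ge\ |T|-1 .$$
*Then $\sum_\omega\pi(\omega)\dim U_\omega\ge\operatorname{Ent}(\pi)$ for every distribution $\pi$.*

*Proof.* Draw $\omega_1,\omega_2,\dots$ independently from $\pi$. Let $T_t=\{\omega_1,\dots,\omega_t\}$, and let
$$d(t)=\mathbb E\dim(U_{\omega_1}+\dots+U_{\omega_t}).$$
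Fix $t\ge2$. With indices ranging over $1,\dots,t$, put
$$W=\sum_jU_{\omega_j},\qquad W_i=\sum_{j\ne i}U_{\omega_j},\qquad C=\sum_{j<l}(U_{\omega_j}\cap U_{\omega_l}).$$
By hypothesis, $\dim C\ge|T_t|-1$. Also $C\subseteq W_i$ for every $i$, because one of any two distinct indices differs from $i$.

Let $P_i$ be a complement of $U_{\omega_i}\cap W_i$ in $U_{\omega_i}$. Then $\dim P_i=\dim W-\dim W_i$. The sum $C+P_1+\dots+P_t$ is direct. Indeed, if $v+p_1+\dots+p_t=0$ with $v\in C$ and $p_j\in P_j$, then each $p_i$ lies in $P_i\cap W_i=\{0\}$. Therefore
$$|T_t|-1\le\dim W-\sum_{i=1}^t(\dim W-\dim W_i).$$

The expectation of the right side is $t\,d(t-1)-(t-1)\,d(t)$. Dividing by $t(t-1)$, we obtain
$$\frac{\mathbb E|T_t|-1}{t(t-1)}\le\frac{d(t-1)}{t-1}-\frac{d(t)}{t}.\tag{3}$$

Now sum (3) over $t\ge2$. The right sides telescope to at most $d(1)=\sum_\omega\pi(\omega)\dim U_\omega$. For the left sides, put $y_\omega=1-\pi(\omega)$, so that $\mathbb E|T_t|-1=\sum_\omega(y_\omega-y_\omega^t)$. The power series of the logarithm gives
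$$\sum_{t\ge2}\frac{y-y^t}{t(t-1)}=-(1-y)\ln(1-y)\qquad(0\le y\le1),$$
where $0\ln0=0$. So the left sides sum to $\operatorname{Ent}(\pi)$. ∎

### 3.4 Proof of Theorem 1

Let $|T|\geq2$, and consider the sum of the spaces $V_a\cap V_b$ over distinct $a,b\in T$. By Lemma 3, no nonzero vector supported in $T$ is orthogonal to this sum. Its dimension is therefore at least $|T|$.

Every $V_\omega$ contains $\mathbf 1$. Hence the quotients $U_\omega=V_\omega/\operatorname{span}(\mathbf 1)$ satisfy the hypothesis of Lemma 4. Since $\dim U_\omega\le k(\omega)$, the entropy bound follows.

Let $Z=\sum_\omega e^{-k(\omega)}$ and $\pi(\omega)=e^{-k(\omega)}/Z$. Then $\operatorname{Ent}(\pi)=\sum_\omega\pi(\omega)k(\omega)+\ln Z$, so the entropy bound gives $Z\le1$. Some term of $Z$ is then at most $1/N$, and the corresponding state makes at least $\ln N$ queries. ∎

The theorem also constrains rules on infinite state spaces, such as the real line.

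**Corollary 1.** *Let $\Omega$ be any set. Let $S$ be deterministic, real-valued, nonnegative and strictly proper on the finitely supported distributions. Then at most $e^k$ states can be scored with $k$ linear queries each. In particular, only countably many states can be scored with finitely many.*

*Proof.* Restrict $S$ to the distributions on any finite set of such states, and apply Theorem 1. ∎

**A remark on tightness** Section 5 gives rules with $\sum_\omega2^{-k(\omega)}=1$, so the base $e$ cannot be replaced by any number below $2$. There we prove the inequality with base $2$ for linearly independent families of events. We do not know whether base $2$ holds for all linear queries.

## 4 Trying to Bypass the Lower Bound

**Restricting to full support** The proof of Lemma 3 uses distributions of small support, and some condition of this kind is needed. On full-support distributions, three point queries suffice: one orders the states and scores each against its two neighbors [3, Example 4.1]. However, for large $N$, such a rule must let lies of a fixed size cost arbitrarily little.

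**Proposition 1.** *Let $S$ be a deterministic nonnegative rule defined only on full-support distributions, making $k(\omega)$ linear queries in state $\omega$. Suppose that for every $\epsilon>0$ there is $\gamma>0$ such that the loss is at least $\gamma$ whenever $\mathcal D$ and $\mathcal X$ have full support and $|\mathcal D-\mathcal X|\ge\epsilon$. Then the conclusions of Theorem 1 hold.*

Here $\gamma$ may depend on $N$ in any way.

*Proof.* Define $H$ by a supremum over full-support reports. Parts 1 and 3 of Lemma 1 hold as before, and part 2 holds for positive $x$. This is all that Lemma 2 needs.

For full-support $x,y$ with $|x-y|>2\epsilon$, the proof of part 4 gives
$$H(x)+H(y)-2H\big(\tfrac{x+y}{2}\big)\ge2\gamma.$$
By continuity, this holds for all distributions with $|x-y|>2\epsilon$. As $\epsilon$ is arbitrary, $H$ is strictly convex on all distributions. The rest of the proof of Theorem 1 is unchanged. ∎

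**Using a nonlinear encoding** If the expert could be trusted to append the number $\sum_\alpha\mathcal X(\alpha)^2$ to her report, the quadratic rule [2] would need two lookups. But she gains by understating this number. Let us therefore allow nonlinear encodings in which she may write any combination of entries.

The expert submits a table $\theta\in\Theta=\Theta_1\times\dots\times\Theta_m$, where each $\Theta_j\subseteq\mathbb R$. In state $\omega$ she receives a real payment $M_\omega(\theta)$ that depends only on a set $Q(\omega)$ of cells. Call an encoding $\tau$ of distributions as tables *honest* if, under every $\mathcal D$, the table $\tau(\mathcal D)$ maximizes her expected payment over $\Theta$, and no table $\tau(\mathcal X)$ with $\mathcal X\ne\mathcal D$ does.

**Proposition 2.** *Suppose there is an honest encoding that is continuous on each set of distributions having a common support. Then $\sum_\omega e^{-|Q(\omega)|}\le1$.*

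*Proof.* Fix $T$ with $|T|\ge2$. Call a cell *shared* if at least two states of $T$ read it. Suppose that $\mathcal D$ and $\mathcal X$ both have support $T$ and that their tables agree on the shared cells.

Take $a\in T$, and overwrite the cells $Q(a)$ of $\tau(\mathcal D)$ with those of $\tau(\mathcal X)$. The payment in state $a$ becomes $M_a(\tau(\mathcal X))$, and the payments in the other states of $T$ do not change. By honesty, $M_a(\tau(\mathcal X))\le M_a(\tau(\mathcal D))$. The reverse inequality follows by symmetry. So the two tables pay the same throughout $T$, and honesty forces $\mathcal X=\mathcal D$.

The shared cells thus define a continuous injection on an open simplex of dimension $|T|-1$. By invariance of domain, a nonempty open subset of $\mathbb R^n$ has no continuous injection into $\mathbb R^{n'}$ when $n'<n$. So at least $|T|-1$ cells are shared. Apply Lemma 4 to the coordinate subspaces $U_\omega=\mathbb R^{Q(\omega)}$, and conclude as in Section 3.4. ∎

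Some regularity is needed here, since a discontinuous encoding can store a whole distribution in one real number.

## 5 Matching Scoring Rules

### 5.1 Deterministic Rules

Call a family of events *linearly independent* if their indicator vectors, together with $\mathbf 1$, are linearly independent. The events $\{1,\dots,j\}$ with $1\le j<N$, which define the CDF, form such a family.

**Theorem 2.** *Consider deterministic, truthful and individually rational rules.*

1. *For every full binary tree with leaf set $\Omega$, there is such a rule whose number of event queries in state $\omega$ is the depth of $\omega$.*
2. *If such a rule draws all its queries from one linearly independent family of events, then $\sum_\omega2^{-k(\omega)}\le1$.*
3. *The least worst-case number of CDF queries made by such a rule is exactly $\lceil\log_2N\rceil$.*

*Proof.* For part 1, identify each node of the tree with the set of leaves below it. We use the sequential quadratic score (compare [16]).

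> **Tree Scoring Rule**
>
> Given a report $\mathcal X$ and a state $\omega$:
>
> 1. Let $\Omega=A_0\supset A_1\supset\dots\supset A_h=\{\omega\}$ be the path from the root to $\omega$.
> 2. Query $\mathcal X(A_1),\dots,\mathcal X(A_h)$.
> 3. Set $q_j=\mathcal X(A_j)/\mathcal X(A_{j-1})$, reading $0/0$ as $1/2$.
> 4. Pay $\sum_{j=1}^h\big(1-(1-q_j)^2\big)$.

Each term of the payment lies in $[0,1]$. Let $A'$ denote the left child of an internal node $A$. Adding the binary quadratic losses over the nodes, the loss from reporting $\mathcal X$ under $\mathcal D$ is
$$\sum_{A\text{ internal}}\mathcal D(A)\big(\mathcal D(A'\mid A)-\mathcal X(A'\mid A)\big)^2 ,$$
with the same convention for $0/0$.

Suppose this loss is zero. If $\mathcal X(A)=\mathcal D(A)>0$, the conditional probabilities at $A$ agree, so $\mathcal X$ and $\mathcal D$ agree on both children of $A$. If $\mathcal X(A)=\mathcal D(A)=0$, they agree on the children trivially. Induction from the root gives $\mathcal X=\mathcal D$, so the rule is truthful.

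For part 2, let the family be $E_1,\dots,E_m$, and let $Q(\omega)$ be the set of indices queried in state $\omega$. By linear independence, $V_a\cap V_b$ is spanned by $\mathbf 1$ and the indicators of the $E_j$ with $j\in Q(a)\cap Q(b)$. Apply Lemma 3 with $T=\{a,b\}$ and $z=e_a-e_b$. It shows that any two states query a common event containing exactly one of them.

We finish with the covering argument of Hansel [7] and of Katona and Szemerédi [11]. The subcubes
$$\{\xi\in\{0,1\}^m:\ \xi_j=\mathbf 1_{E_j}(\omega)\text{ for all }j\in Q(\omega)\},\qquad\omega\in\Omega,$$
are pairwise disjoint. The subcube of $\omega$ occupies at least a $2^{-k(\omega)}$ fraction of $\{0,1\}^m$, which proves the inequality.

The lower bound in part 3 follows from part 2. For the upper bound, build the tree by splitting intervals as evenly as possible. Its depth is $\lceil\log_2N\rceil$. The CDF values at the $h$ split points on the path to $\omega$ determine $\mathcal X(A_1),\dots,\mathcal X(A_h)$. ∎

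A Huffman tree [10] for $\pi$ has average depth at most $\operatorname{Ent}(\pi)/\ln2+1$. So the entropy bound of Theorem 1 is tight, for every $\pi$, up to a factor $1/\ln2$ and one extra query. The tree rule also fits Proposition 2, with one cell holding the conditional probability at each internal node.

### 5.2 Stochastic Rules

**Definition 2.** *A stochastic rule with $R$ seeds and $k$ queries consists of deterministic rules $S_1,\dots,S_R$, each making at most $k$ linear queries per state, and positive probabilities $p_1,\dots,p_R$. After the report, it applies $S_\rho$ with probability $p_\rho$. It is individually rational if every $S_\rho$ is nonnegative. It is truthful if its mean $S=\sum_\rho p_\rho S_\rho$ is strictly proper.*

A rule that tosses at most $r$ fair coins has at most $2^r$ seeds.

**Theorem 3.** *Consider truthful and individually rational stochastic rules with $R$ seeds and $k$ linear queries.*

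1. *Every such rule has $R\ge(\ln N)/k$.*
2. *For $k\ge2$, there is such a rule with $R=\big\lceil\lceil\log_2N\rceil/(k-1)\big\rceil$ that makes only event queries.*
3. *For $k=1$, the least possible $R$ is $N-1$.*

*In particular, the least worst-case number of fair coin tosses is $\log_2\log_2N\pm O(1)$ for $k=2$, and $\lceil\log_2(N-1)\rceil$ for $k=1$.*

Part 3 depends on the behavior of a rule near a point mass. Let $S$ be as in Theorem 1, fix a state $a$, and define
$$G(y)=\lim_{\lambda\to\infty}\big(H(\lambda e_a+y)-\lambda H(e_a)\big).$$
This is the directional derivative of $H$ at $e_a$. It is convex, positively homogeneous and Lipschitz. In particular, it is differentiable almost everywhere.

**Lemma 5.**

1. *If $G$ is differentiable at a full-support distribution $y$, then $s((1-\epsilon)e_a+\epsilon y)\to\nabla G(y)$ as $\epsilon\downarrow0$.*
2. *If $\nabla G$ is almost everywhere constant on a nonempty open convex set of positive vectors, then $V_a=\mathbb R^\Omega$.*

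*Proof.* Put $\lambda=(1-\epsilon)/\epsilon$. The vector in part 1 equals $s(\lambda e_a+y)$. It is a subgradient at $y$ of the function $y'\mapsto H(\lambda e_a+y')-\lambda H(e_a)$. These functions converge pointwise to $G$. Hence every limit point of these bounded vectors is a subgradient of $G$ at $y$, and must equal $\nabla G(y)$.

In part 2, the Lipschitz function $G$ is affine on the given set. Suppose that some $u\ne0$ is orthogonal to $V_a$, and take a short segment in the set parallel to $u$. For $y,y'$ on this segment, letting $r\to\infty$ in Lemma 2 gives $G(y)-G(y')=H(y)-H(y')$. So $H$ is affine on the segment. Since $\mathbf 1\cdot u=0$, rescaling turns it into a segment of distributions. This contradicts Lemma 1(4). ∎

*Proof of Theorem 3.* The mean $S$ is a deterministic, truthful and individually rational rule with at most $kR$ linear queries per state. Part 1 follows from Theorem 1.

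For part 2, take the tree rule of depth $\lceil\log_2N\rceil$, and divide the levels into $R$ consecutive blocks of length at most $k-1$. Choose a block at random and pay only the terms belonging to it. These terms depend on at most $k$ of the values $\mathcal X(A_j)$. Each node's contribution to the loss is multiplied by a positive probability, so the rule remains truthful.

The upper bound in part 3 is the threshold rule of [12]. Choose $j\in\{1,\dots,N-1\}$ at random, let $E=\{1,\dots,j\}$, and pay $1-(\mathcal X(E)-\mathbf 1_E(\omega))^2$. The loss is a positively weighted sum of squared errors in the CDF, so the rule is truthful. Both constructions work with any positive seed probabilities, so $\lceil\log_2R\rceil$ fair coins suffice to run them.

It remains to prove the lower bound in part 3. Fix a state $a$, and define $G$ from the mean $S$. Let $f_{b\rho}$ be the query made in state $b$ with seed $\rho$. Subtracting a multiple of $\mathbf 1$, we may assume that $f_{b\rho}(a)=0$. The answer to this query on $(1-\epsilon)e_a+\epsilon y$ is then $\epsilon f_{b\rho}\cdot y$.

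Choose a nonempty open convex cone $K$ of positive vectors on which every nonzero form $y\mapsto f_{b\rho}\cdot y$ has a constant nonzero sign. Let $y,y'\in K$ be distributions at which $G$ is differentiable. We claim that $\nabla G(y)=\nabla G(y')$.

Fix a state $b$. Choose $c_\rho>0$ with $f_{b\rho}\cdot y'=c_\rho\,f_{b\rho}\cdot y$. For $0<\epsilon\le1$, define
$$\phi_\rho(\epsilon)=p_\rho\,S_\rho\big((1-\epsilon)e_a+\epsilon y,\ b\big).$$
Since every $S_\rho$ is nonnegative and $S\le B$, we have $0\le\phi_\rho\le B$. For small $\epsilon$, replacing $y$ by $y'$ changes this quantity to $\phi_\rho(c_\rho\epsilon)$. So Lemma 5(1) gives
$$\sum_{\rho=1}^R\big(\phi_\rho(c_\rho\epsilon)-\phi_\rho(\epsilon)\big)\ \longrightarrow\ \partial_bG(y')-\partial_bG(y)\qquad(\epsilon\downarrow0).\tag{4}$$

Fix a positive integer $L$ and a small $\eta>0$. Average the left side of (4) over
$$\epsilon=\eta\,c_1^{n_1}\cdots c_R^{n_R},\qquad(n_1,\dots,n_R)\in\{0,\dots,L-1\}^R.$$
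In the term with index $\rho$, the sum over $n_\rho$ telescopes. The average therefore has absolute value at most $RB/L$. Letting $\eta\downarrow0$ shows that $|\partial_bG(y')-\partial_bG(y)|\le RB/L$. Letting $L\to\infty$ proves the claim.

By homogeneity, $\nabla G$ is almost everywhere constant on $K$. Lemma 5(2) gives $V_a=\mathbb R^\Omega$. But $V_a$ is spanned by $\mathbf 1$ and $R$ queries, so $R\ge N-1$. ∎

The tree rule is discontinuous at some reports with zero probabilities. Lemma 5 shows that any saving in queries forces a discontinuity.

**Corollary 2.** *Let $S$ be as in Theorem 1. If $S(\cdot,b)$ is continuous at $e_a$ for every state $b$, then $k(a)\ge N-1$.*

*Proof.* By Lemma 5(1) and homogeneity, $\nabla G=s(e_a)$ at almost every positive vector. Lemma 5(2) then gives $V_a=\mathbb R^\Omega$. ∎

## 6 Final Remarks

For deterministic, truthful and individually rational rules, a linear change of encoding reduces the number of non-adaptive queries from order $N$ to order $\log N$, and no further. To reach a constant number of such queries one needs randomness, although about $\log_2\log_2N$ coin tosses are enough.

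We leave two questions open. The first is whether $\lceil\log_2N\rceil$ is exactly optimal for arbitrary linear queries, as it is for the CDF. The second is whether adaptive queries help. Lemma 2 uses the fact that a state asks the same questions about every report, so our proof does not cover rules that choose each query after seeing the previous answers.
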